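# Stochastic Comparisons of Generalized Location-Scale Mixtures of Elliptical Distributions: A Proof by Reflection and Some Corrections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pu, Zhang and Yin gave ordering criteria for two generalized location-scale mixtures of elliptical distributions that have positive definite scale matrices and share their generator and mixing. This paper proves those criteria by an elementary argument and corrects the ones that are false. Two positive definite matrices that differ by $ab^T+ba^T$ have square roots that differ in one column. Changing the sign of one coordinate then reduces the comparison to the four-point inequality that defines supermodularity. The sufficient conditions need no density, moment or smoothing, and derivatives occur only for the two orders defined through Hessians. The necessary conditions assume finite first or second moments. Five of the original assertions fail as stated. Each is refuted by an example and proved under an added hypothesis, which for the univariate increasing convex order is the weakest possible.

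**Keywords:** elliptical distribution; integral stochastic order; location-scale mixture; reflection; supermodular order.

## 1. Introduction and Motivation

An integral stochastic order compares two random vectors through the expectations of a class of test functions. Within a parametric family, one would like to read the order from the parameters. Müller (2001) and Arlotto and Scarsini (2009) did this for normal vectors. Davidov and Peddada (2013), Pan, Qiu and Hu (2016), Yin (2021) and Ansari and Rüschendorf (2021) treated elliptical vectors.

To allow for skewness, Pu, Zhang and Yin (2021), cited below as PZY, considered
$$Y=\mu+\alpha(Z)X+\beta(Z)\delta,$$
where $X$ is elliptical and independent of $Z$. Their main result is a set of ordering criteria for these vectors, spread over the nine theorems of their Section 4.

There are two established routes to such criteria. The first differentiates with respect to the scale matrix, as in Joag-Dev, Perlman and Pitt (1983), Gordon (1987) and Müller (2001). PZY take this route through an identity of Yin (2021), which involves an auxiliary density built from a hypergeometric series. The identity requires a finite second moment and a smooth test function of restricted growth. An approximation theorem (Denuit and Müller, 2002) is then needed to reach other test functions.

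The second route, taken for the supermodular order by Block and Sampson (1988) and Ansari and Rüschendorf (2021), conditions down to two coordinates. It relies on the form of conditional elliptical laws, on a Slepian inequality such as that of Das Gupta et al. (1972), and on the equivalence of the bivariate supermodular and concordance orders.

The proof given here rests on Lemma 3.1, which uses only the completion of an orthonormal basis, the intermediate value theorem and one reflection. It treats convex and supermodular functions alike, and it applies directly to discontinuous ones. Of the thirteen orders in PZY, only the copositive order needs something more, namely one application of the divergence theorem.

Several ingredients are old. Moving mass between the diagonals of a rectangle is the device of Tchen (1980). Changing a scale matrix in small steps goes back to Das Gupta et al. (1972). Symmetry has been used before for the convex order of spherical laws; see Jourdain and Pagès (2019). Testing with quadratics is the method of Müller (2001) and PZY. The step that appears to be new is the choice of square roots in Lemma 3.1.

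The criteria cannot all be proved as stated, because some are false. The following list accounts for all nine theorems. We use locally bounded test functions and exclude degenerate mixing. For necessity we assume the first or second moments whose existence PZY take as a convention.

| Statement in PZY | Outcome here |
|---|---|
| Theorems 4.6, 4.10, 4.11, 4.16, 4.17 | Proved in Theorem 4.5 |
| Part (1) of Theorems 4.5, 4.9, 4.15, and the inequality of means in part (2) | Proved in Theorem 4.4 |
| The conclusion on scale matrices in part (2) of these three theorems | False (Example 4.3); true under Assumption 4.1 below |
| Theorems 4.12 and 4.15(3) | False (Example 4.7); true if the locations or the skewness vectors agree (Corollary 4.6) |

Section 2 fixes the definitions. Section 3 describes the mixtures and proves the two comparison lemmas. Section 4 deduces the ordering results and gives the counterexamples. Section 5 contains two applications, and Section 6 concludes.

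## 2. Preliminaries

Inequalities between vectors or matrices are entrywise. We write $e_1,\dots,e_n$ for the standard basis, $x_+=\max(x,0)$, and $H_f$ for the Hessian of a twice continuously differentiable function $f$.

### 2.1. Elliptical distributions

Let $X$ have characteristic function $\psi(t^T\Sigma t)$, with $\Sigma$ positive definite. Then
$$X\overset d=RAU\quad\text{for every square matrix }A\text{ with }AA^T=\Sigma .$$
Here $U$ is uniform on the unit sphere of $\mathbb R^n$, and $R\ge0$ is independent of $U$, with a law that does not depend on $\Sigma$ (Fang, Kotz and Ng, 1990, Chapter 2). We call any such $A$ a square root of $\Sigma$.

For a locally bounded Borel function $f$, put
$$M_f(\Sigma)=Ef(AU).$$
This number is finite. It does not depend on the choice of $A$, since two square roots differ by an orthogonal factor on the right.

### 2.2. Integral stochastic orders

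For a class $\mathcal F$ of test functions, $Y_1\le_{\mathcal F}Y_2$ means that $Ef(Y_1)\le Ef(Y_2)$ for every $f\in\mathcal F$ for which both sides exist in $[-\infty,\infty]$.

Test functions are Borel and locally bounded. Local boundedness is automatic for every class below except the supermodular one, whose order is customarily tested on bounded or smooth functions (Denuit and Müller, 2002).

**Definition 2.1.** For $a,b\in\mathbb R^n$, a function $f$ is *$(a,b)$-supermodular* if
$$f(x+sa+tb)+f(x)\ge f(x+sa)+f(x+tb)\qquad(x\in\mathbb R^n,\ s,t\ge0).\tag{1}$$
It is *supermodular* if (1) holds for all pairs $(e_i,e_j)$ with $i\ne j$, and *directionally convex* if (1) holds for all pairs $(e_i,e_j)$. It is *$\Delta$-monotone* if all its iterated forward differences in one or more distinct coordinates are nonnegative.

Property (1) survives multiplication of $a$ and $b$ by nonnegative numbers. A $\Delta$-monotone function is increasing and supermodular.

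A symmetric matrix $Q$ is *copositive* if $a^TQa\ge0$ for all $a\ge0$. It is *completely positive* if it is a finite sum of matrices $aa^T$ with $a\ge0$.

**Definition 2.2.** With the labels of PZY, the test functions are as follows.

1. For $\le_{st}$, $\le_{cx}$, $\le_{icx}$: the increasing, the convex, and the increasing convex functions.
2. For $\le_{ccx}$, $\le_{dcx}$, $\le_{sm}$, $\le_{uo}$: the componentwise convex, the directionally convex, the supermodular, and the $\Delta$-monotone functions.
3. For $\le_{lcx}$, $\le_{ilcx}$: the functions $h(a^Tx)$ with $a\in\mathbb R^n$ and $h$ convex, respectively increasing convex.
4. For $\le_{plst}$, $\le_{iplcx}$: the functions $h(a^Tx)$ with $a\ge0$ and $h$ increasing, respectively increasing convex.
5. For the copositive order $\le_{cp}$: the functions with $H_f$ everywhere completely positive.
6. For the completely positive order $\le_{cop}$: the functions with $H_f$ everywhere copositive.

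Three standard facts will be used, none of them for the sufficient conditions.

- **(F1)** For integrable variables, $\xi\le_{icx}\eta$ if and only if $E(\xi-t)_+\le E(\eta-t)_+$ for all $t$ (Shaked and Shanthikumar, 2007, Section 4.A).
- **(F2)** A symmetric matrix $D$ is completely positive if and only if $\operatorname{tr}(QD)\ge0$ for all copositive $Q$ (see Arlotto and Scarsini, 2009).
- **(F3)** For square integrable variables, Hoeffding's formula holds (Lehmann, 1966):
$$\operatorname{Cov}(\xi,\eta)=\iint\big[P(\xi>s,\eta>t)-P(\xi>s)P(\eta>t)\big]\,ds\,dt .$$

Table 1 attaches a cone $\mathcal C$ of symmetric matrices to eight of the orders.

**Table 1.** Orders and their cones.

| Order | $D\in\mathcal C$ means | Pairs | Quadratics $x^TQx$ |
|---|---|---|---|
| cx, lcx, ilcx | $D$ positive semidefinite | $(a,a)$, $a\in\mathbb R^n$ | $(a^Tx)^2$, $a\in\mathbb R^n$ |
| ccx | $D$ diagonal, $D\ge0$ | $(e_i,e_i)$ | $x_i^2$, and $\pm x_ix_j$ for $i\ne j$ |
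| dcx | $D\ge0$ | $(e_i,e_j)$ | $x_ix_j$ |
| sm | $D\ge0$, zero diagonal | $(e_i,e_j)$, $i\ne j$ | $\pm x_i^2$, $x_ix_j$ |
| cop | $D$ completely positive | $(a,a)$, $a\ge0$ | $Q$ copositive |
| cp | $D$ copositive | not used | $(a^Tx)^2$, $a\ge0$ |

**Remark 1.** The table has three properties.

1. In the first five rows, each $D\in\mathcal C$ is a finite nonnegative combination of the matrices $ab^T+ba^T$ for the listed pairs. This is the spectral theorem in the first row, and is immediate in the others.
2. In these rows, each test function satisfies (1) for the listed pairs. For dcx and sm this is the definition. In the other three rows the function is convex on lines parallel to $a$, which gives (1) for $(a,a)$.
3. In every row, the listed quadratics are test functions, except that for ilcx each is a sum of two: $(a^Tx)^2=(a^Tx)_+^2+(-a^Tx)_+^2$. If $\operatorname{tr}(QD)\ge0$ for all of them, then $D\in\mathcal C$. This is (F2) for cop, and is immediate otherwise.

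## 3. Generalized Location-Scale Mixtures of Elliptical Distributions

Let $Z$ be a random vector independent of $(R,U)$, and let $\alpha,\beta$ be nonnegative Borel functions. The two vectors to be compared are
$$Y_k\overset d=\mu_k+\alpha(Z)RA_kU+\beta(Z)\delta_k,\qquad k=1,2,\tag{2}$$
where $\Sigma_k=A_kA_k^T$ is positive definite. Write
$$D=\Sigma_2-\Sigma_1,\qquad W=\alpha(Z)RU_1,\qquad B=\beta(Z).$$
We assume that neither $W$ nor $B$ vanishes almost surely, since otherwise $\Sigma_k$ or $\delta_k$ has no effect on the law.

By rotation invariance of $U$, for every $a\in\mathbb R^n$,
$$a^TY_k\overset d=a^T\mu_k+(a^T\Sigma_ka)^{1/2}\,W+(a^T\delta_k)B.\tag{3}$$
Since $U$ is centred with covariance $I/n$,
$$EY_k=\mu_k+(EB)\delta_k,\qquad \operatorname{Cov}(Y_k)=E(W^2)\Sigma_k+\operatorname{Var}(B)\,\delta_k\delta_k^T.\tag{4}$$
The first formula holds when $W$ and $B$ are integrable, and the second when they are square integrable.

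The next lemma is the core of the paper.

**Lemma 3.1.** *Let $\Sigma$ and $\Sigma'=\Sigma+ab^T+ba^T$ be positive definite. Then $M_f(\Sigma)\le M_f(\Sigma')$ for every locally bounded Borel $(a,b)$-supermodular function $f$.*

*Proof.* We may assume $a,b\ne0$. Give $\mathbb R^n$ the inner product $x^T\Sigma^{-1}y$, with norm $\|\cdot\|$. Rescale $a$ and $b$ by positive factors so that $\|a\|=\|b\|$ and $\Sigma'=\Sigma+2(ab^T+ba^T)$. For every $s>0$, the vectors
$$u=sa-b/s,\qquad v=sa+b/s$$
then satisfy
$$\Sigma'=\Sigma-uu^T+vv^T.\tag{5}$$

At $s=1$ the vectors $u$ and $v$ are orthogonal. Evaluating the quadratic form (5) at $\Sigma^{-1}u$ gives $0\le\|u\|^2-\|u\|^4$, so $\|u\|\le1$. As $s\to\infty$ we have $\|u\|\to\infty$. We can therefore fix $s$ with $\|u\|=1$.

Complete $u$ to an orthonormal basis, and let $A=(u,c_2,\dots,c_n)$ have these columns. Then $A^T\Sigma^{-1}A=I$, that is, $AA^T=\Sigma$. By (5), the matrix $(v,c_2,\dots,c_n)$ is a square root of $\Sigma'$.

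Put $w=\sum_{i\ge2}U_ic_i$ and $\tau=|U_1|$. Changing the sign of $U_1$ preserves the law of $U$, so
$$2M_f(\Sigma')-2M_f(\Sigma)=E\big[f(w+\tau v)+f(w-\tau v)-f(w+\tau u)-f(w-\tau u)\big].$$
The bracket is nonnegative by (1), applied at $x=w-\tau v$ with the increments $2\tau sa$ and $2\tau b/s$. ∎

Iterating and conditioning gives the comparison for mixtures. Alternative (II) below is needed only for $\le_{cp}$. Its proof is the classical interpolation argument, carried out on a single sphere so that no growth condition arises.

**Lemma 3.2.** *Let $f$ be locally bounded and Borel, and suppose that one of the following holds:*

- *(I) $D=\sum_{j=1}^m(a_jb_j^T+b_ja_j^T)$ with $m\ge0$, and $f$ is $(a_j,b_j)$-supermodular for every $j$;*
- *(II) $f$ is twice continuously differentiable and $\operatorname{tr}(DH_f)\ge0$ everywhere.*

*Suppose also that either $(\mu_1,\delta_1)=(\mu_2,\delta_2)$, or $f$ is increasing and*
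$$\mu_1+\beta(z)\delta_1\le\mu_2+\beta(z)\delta_2\quad\text{for all }z.\tag{6}$$
*Then $Ef(Y_1)\le Ef(Y_2)$ whenever both sides exist.*

*Proof.* Condition on $Z=z$ and $R=r$ in (2), and set
$$h(x)=f\big(\mu_1+\beta(z)\delta_1+\alpha(z)rx\big).$$
This function inherits (I) or (II). The conditional mean of $f(Y_1)$ is $M_h(\Sigma_1)$, and that of $f(Y_2)$ is at least $M_h(\Sigma_2)$. It suffices to show that $M_h(\Sigma_1)\le M_h(\Sigma_2)$.

(I) Write $D_j=a_jb_j^T+b_ja_j^T$. Starting from $\Sigma_1$, add $D_1/N,\dots,D_m/N$ in turn, and perform this round $N$ times to reach $\Sigma_2$. Every matrix visited is within $O(1/N)$ of the segment $[\Sigma_1,\Sigma_2]$. That segment is a compact subset of the open cone of positive definite matrices. For large $N$, Lemma 3.1 therefore applies to every step.

(II) Let $L_t$ be the Cholesky square root of $\Sigma_1+tD$. It is smooth in $t\in[0,1]$, and $\dot L_tL_t^T+L_t\dot L_t^T=D$. If $V$ is uniform on the unit ball, the divergence theorem reads $E[U^T\Phi(U)]=n^{-1}E[\operatorname{div}\Phi(V)]$. Taking $\Phi(x)=\dot L_t^T\nabla h(L_tx)$ gives
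$$\frac{d}{dt}Eh(L_tU)=\frac1nE\operatorname{tr}\big(\dot L_t^TH_h(L_tV)L_t\big)=\frac1{2n}E\operatorname{tr}\big(DH_h(L_tV)\big)\ge0.\qquad∎$$

## 4. Stochastic Ordering Results

The orders generated by increasing functions need not constrain the scale matrices, because the skewness term can hide a change of scale. The following assumption prevents this. It replaces the two assumptions that PZY place on the density generator, and is used only for necessity.

**Assumption 4.1.** The variables $W$ and $B$ are integrable, and there is no constant $K>0$ with $W\le_{icx}K(1+B)$.

**Remark 2.** Let $W$ and $B$ be integrable. The assumption holds if $B$ is bounded and $W$ is unbounded, as the functions $(x-t)_+$ show. This covers unbounded scale mixtures with $\delta_1=\delta_2=0$, where one may take $\beta=1$. It also holds if $EB^p<\infty=E|W|^p$ for some $p>1$, as the function $x_+^p$ shows.

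We begin with the univariate case.

**Lemma 4.2.** *Let $W$ and $B$ be integrable, and let $Y_k=\mu_k+\sigma_kW+\delta_kB$ with $\sigma_k>0$.*

1. *Under Assumption 4.1, $Y_1\le_{icx}Y_2$ implies $\sigma_1\le\sigma_2$, and $Y_1\le_{st}Y_2$ implies $\sigma_1=\sigma_2$.*
2. *If Assumption 4.1 fails, there are parameters with $Y_1\le_{icx}Y_2$ and $\sigma_1>\sigma_2$.*

*Proof.* 1. Suppose that $Y_1\le_{icx}Y_2$ and $\sigma_1>\sigma_2$. Choose $c>0$ larger than all $|\mu_k|$ and $|\delta_k|$, and put
$$\sigma=\sqrt{\sigma_1\sigma_2},\qquad\lambda=\sqrt{\sigma_2/\sigma_1}<1,\qquad T=\frac{c(1+B)}{1-\lambda}.$$
Pointwise,
$$\sigma W\le\lambda Y_1+(1-\lambda)T,\qquad Y_2\le\lambda\sigma W+(1-\lambda)T.$$
Fix $t$. The functional $\pi(\xi)=E(\xi-t)_+$ is increasing and convex, and $\pi(Y_1)\le\pi(Y_2)$. Hence
$$\pi(\sigma W)\le\lambda\pi(Y_2)+(1-\lambda)\pi(T)\le\lambda^2\pi(\sigma W)+(1-\lambda^2)\pi(T).$$
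So $\pi(\sigma W)\le\pi(T)$ for all $t$. By (F1), $W\le_{icx}T/\sigma$, contrary to the assumption.

If $Y_1\le_{st}Y_2$, then both $Y_1\le_{icx}Y_2$ and $-Y_2\le_{icx}-Y_1$. Since $(-W,B)\overset d=(W,B)$, the first assertion applies to both relations and gives $\sigma_1=\sigma_2$.

2. Suppose that $W\le_{icx}K(1+B)$. Since $E(W\mid Z)=0$, Jensen's inequality gives $W\le_{icx}K+\tfrac12W+KB$. ∎

**Example 4.3.** Let $G$ and $G'$ be independent standard normal variables. Take the normal generator, $Z=G'$, $\alpha=1$ and $\beta(z)=|z|$. The variables
$$Y_1=G+G',\qquad Y_2=G+|G'|$$
have laws of the form (2), with $(\mu_1,\Sigma_1,\delta_1)=(0,2,0)$ and $(\mu_2,\Sigma_2,\delta_2)=(0,1,1)$. Since $Y_1\le Y_2$ pointwise, the orders $\le_{st}$, $\le_{icx}$ and $\le_{uo}$ all hold. Yet $D=-1$. Appending common independent standard normal coordinates gives an example in every dimension. The ordering itself is an instance of the known monotonicity of skew-normal laws in their shape parameter (see Azzalini and Regoli, 2012).

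The normal generator satisfies both tail assumptions of PZY, as their appendix verifies. So the conclusions on scale matrices in their Theorems 4.5(2), 4.9(2) and 4.15(2) are false. The gap is in the proof of their Lemma 4.3, where two conditional densities are compared beyond a threshold that depends on $z$, and the comparison is then integrated over $z$.

The next theorem contains the valid parts of Theorems 4.5, 4.9 and 4.15(1)–(2) of PZY, and repairs the rest.

**Theorem 4.4.** *Let $Y_1,Y_2$ be as in (2).*

1. *Assume (6). If $D=0$, then $Y_1\le_{st}Y_2$ and $Y_1\le_{plst}Y_2$. If $D$ is positive semidefinite, then $Y_1\le_{icx}Y_2$ and $Y_1\le_{iplcx}Y_2$. If $D\ge0$ has zero diagonal, then $Y_1\le_{uo}Y_2$.*
2. *If $W$ and $B$ are integrable, each of these five orders implies $\mu_1+(EB)\delta_1\le\mu_2+(EB)\delta_2$.*
3. *Let Assumption 4.1 hold. Then each of $\le_{st}$ and $\le_{plst}$ implies $D=0$; each of $\le_{icx}$ and $\le_{iplcx}$ implies that $D$ is copositive; and $\le_{uo}$ implies that $D$ has zero diagonal.*

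*Proof.* 1. All the test functions are increasing. Apply Lemma 3.2(I) with the empty sum, with the cx row of Table 1, and with the sm row, respectively.

2. Each $x_i$ is a test function, so (4) gives the claim.

3. Apply Lemma 4.2(1) to the projections (3), with $a\ge0$ and $a\ne0$. For $\le_{icx}$ and $\le_{iplcx}$ this gives $a^TDa\ge0$. For $\le_{st}$ and $\le_{plst}$ it gives $a^TDa=0$, and the choices $a=e_i$ and $a=e_i+e_j$ yield $D=0$. Finally, an increasing function of one coordinate is $\Delta$-monotone. So $\le_{uo}$ implies $e_i^TY_1\le_{st}e_i^TY_2$, whence $D_{ii}=0$. ∎

The following result comprises Theorems 4.6, 4.10, 4.11, 4.16 and 4.17 of PZY, together with the analogous statement for the supermodular order.

**Theorem 4.5.** *Let $Y_1,Y_2$ be as in (2). Let $\preceq$ be an order in Table 1, with cone $\mathcal C$.*

1. *If $\mu_1=\mu_2$, $\delta_1=\delta_2$ and $D\in\mathcal C$, then $Y_1\preceq Y_2$.*
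2. *Let $W$ and $B$ be square integrable, and suppose that $\mu_1=\mu_2$ or $\delta_1=\delta_2$. Then $Y_1\preceq Y_2$ if and only if both equalities hold and $D\in\mathcal C$.*

*Proof.* 1. For the first five rows, Remark 1 verifies condition (I) of Lemma 3.2. In the last row, $H_f(x)$ is a sum of matrices $aa^T$ with $a\ge0$, and $\operatorname{tr}(Daa^T)=a^TDa\ge0$. So (II) holds.

2. Suppose that $Y_1\preceq Y_2$. The functions $\pm x_i$ are test functions, so $EY_1=EY_2$. Since $EB>0$, each of the two equalities implies the other. Now (4) gives
$$E(Y_2^TQY_2)-E(Y_1^TQY_1)=E(W^2)\operatorname{tr}(QD),$$
and Remark 1(3) shows that $D\in\mathcal C$. The converse is part 1. ∎

Theorems 4.12 and 4.15(3) of PZY are phrased in terms of marginal laws. They become correct under the proviso of Theorem 4.5(2).

**Corollary 4.6.** *Let $W$ and $B$ be square integrable, and suppose that $\mu_1=\mu_2$ or $\delta_1=\delta_2$. The following are equivalent:*

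1. *$Y_1\le_{sm}Y_2$;*
2. *the univariate marginals agree and $Y_1\le_{uo}Y_2$;*
3. *the univariate marginals agree and $D_{ij}\ge0$ for $i\ne j$.*

*Proof.* The functions $\pm\mathbf 1\{x_i>t\}$ and all $\Delta$-monotone functions are supermodular, so statement 1 implies statement 2.

If the marginals agree, then (4) and the proviso give $\mu_1=\mu_2$, $\delta_1=\delta_2$ and $D_{ii}=0$. So statement 3 implies statement 1, by Theorem 4.5(1).

Under statement 2, test with $\mathbf 1\{x_i>s,\,x_j>t\}$ and apply (F3). This gives $\operatorname{Cov}(Y_1)_{ij}\le\operatorname{Cov}(Y_2)_{ij}$, and (4) yields statement 3. ∎

The proviso cannot be dropped, because the marginals need not determine $\mu$ and $\delta$.

**Example 4.7.** Let $n=2$ and $\alpha=1$, and let $B$ equal $1$ or $5$ with equal probabilities. Let $\Sigma_2$ have unit diagonal and off-diagonal entry $-\tfrac12$. Take $X$ uniform on $\{x:x^T\Sigma_2^{-1}x\le1\}$ and independent of $B$, and put
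$$(\xi,\eta)^T=X+(B-3)(1,1)^T.$$
This vector is symmetric about the origin. Also $\xi\eta>0$, because $|X_i|\le1$.

Both $Y_2=(\xi,\eta)^T$ and $Y_1=(\xi,-\eta)^T$ have the form (2), with
$$\delta_2=(1,1)^T,\qquad\delta_1=(1,-1)^T,\qquad\mu_k=-3\delta_k,\qquad(\Sigma_1)_{12}=\tfrac12 .$$
Their marginals agree. For supermodular $f$,
$$2Ef(Y_2)-2Ef(Y_1)=E\big[f(\xi,\eta)+f(-\xi,-\eta)-f(\xi,-\eta)-f(-\xi,\eta)\big]\ge0.$$
Thus $Y_1\le_{sm}Y_2$ and $Y_1\le_{uo}Y_2$, although $D_{12}=-1$. This refutes Theorem 4.15(3) of PZY and the "only if" part of their Theorem 4.12. The "if" part would give $Y_2\le_{sm}Y_1$, which fails for $f(x)=x_1x_2$.

## 5. Some Applications

### 5.1. Slepian's inequality

Indicators are admissible in Lemma 3.2, so the Slepian inequality for these mixtures needs no approximation. It also needs no moments, and so covers the Cauchy generator.

**Corollary 5.1.** *If (6) holds and $D\ge0$ has zero diagonal, then $P(Y_1>t)\le P(Y_2>t)$ for all $t\in\mathbb R^n$.*

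*Proof.* The function $\mathbf 1\{x>t\}$ is $\Delta$-monotone, so Theorem 4.4(1) applies. ∎

### 5.2. The largest claim in a portfolio

The same lemma compares expected maxima when the scale matrices differ. For normal vectors this is the Sudakov–Fernique inequality; see Vitale (2000) for a version with shifts.

**Corollary 5.2.** *Let $W$ and $B$ be integrable, let (6) hold, and suppose that $\gamma_{ij}=D_{ii}+D_{jj}-2D_{ij}\ge0$ for all $i,j$. Then $E\max_iY_{1,i}\le E\max_iY_{2,i}$.*

*Proof.* With $d=(D_{11},\dots,D_{nn})^T$ and $e=(1,\dots,1)^T$,
$$2D=ed^T+de^T-\sum_{i<j}\gamma_{ij}(e_ie_j^T+e_je_i^T).$$
The increasing function $f(x)=\max_ix_i$ satisfies $f(x+se)=f(x)+s$, so it is $(e,d)$-supermodular. It is also $(e_i,-e_j)$-supermodular for $i\ne j$, since lowering $x_j$ cannot reduce the gain from raising $x_i$. Apply Lemma 3.2(I). ∎

## 6. Concluding Remarks

For twelve of the thirteen orders, the sufficient conditions in Theorems 4.4 and 4.5 follow from one reflection of the sphere. Those for the remaining order follow from the divergence theorem.

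The two examples show that conditions on the density generator alone do not give the necessary conditions stated by PZY. Among integrable models, Assumption 4.1 is exactly what the univariate increasing convex order requires. For the usual stochastic and upper orthant orders we have shown only that it is sufficient, and the exact condition is not determined here.
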